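# Sharp Efficiency Bounds for Flat-Top Kernels with Monotone Fourier Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation of a periodic regression function is considered, using kernels whose Fourier transforms are nonnegative and nonincreasing in frequency. A fixed kernel at its best bandwidth is compared, in integrated mean squared error, with the best such kernel for the function and sample size at hand. An exact formula is obtained for the worst limiting ratio over Lipschitz functions other than trigonometric polynomials. The ratio is finite precisely for flat-top kernels. Its least value lies between 1.738 and 1.740, against 2 for the sharp frequency cutoff. The minimum is attained by an infinite staircase and by no continuous transform, although infinitely differentiable transforms come arbitrarily close. For the leading term of the risk, we also find the logarithmic order of the number of kernels needed to bring the ratio down to $1+\delta$.

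## 1 Introduction

Consider observations $Y_i=r(x_i)+\epsilon_i$ at fixed points $0<x_1<\dots<x_n<1$. Let $I_i$ be the part of $[0,1]$ nearest to $x_i$, and let $Y(u)$ be the step function equal to $Y_i$ on $I_i$. The estimator of Gasser and Müller [6] is

$$\hat r_h(x)=\frac1h\int K\Big(\frac{x-u}{h}\Big)Y(u)\,du. \tag{1}$$

To separate the choice of $K$ from the treatment of edges, we take $r$ to be periodic and continue $Y$ periodically.

McMurry and Politis [10] proposed kernels whose Fourier transform $\lambda$ is smooth and equal to 1 near the origin. They showed that one such kernel gives bias of order $h^k$, apart from a discretization term, whenever $r$ has $k$ continuous derivatives. Their definition leaves the descent of $\lambda$ from 1 to 0 unspecified, and these rates do not distinguish between the possible descents. We ask how much the integrated mean squared error (IMSE) could still be reduced by tailoring the kernel to $r$ and $n$, and which descent leaves the least room for improvement. Throughout, $\lambda$ and its competitors are nonincreasing in frequency.

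Comparisons of this kind go back to Watson and Leadbetter [13], who found the best kernel for a given density. Davis [3] compared their risk with that of the sharp cutoff, and Hall and Marron [7] studied the choice of kernel order. Devroye [4] obtained $L_1$ comparisons for superkernels. Hansen [8] chose the order by numerical minimax regret over normal mixtures.

The closest benchmark known to us is the factor 2 for the sharp cutoff. It comes from the inequality $\min(w,1)\le 2w/(1+w)$, familiar from Donoho and Johnstone [5]. It also appears in comparisons of selection and averaging of nested models; see Peng and Yang [11] and Xu and Zhang [14]. The procedures of Beran and Dümbgen [1] and Cavalier and Tsybakov [2] approach the best monotone filter, but they do so by estimating its whole shape.

We show that, for every kernel in our class, the worst case is a single frequency. This gives a formula for the worst-case ratio and turns the choice of kernel into a problem about polygons under a hyperbola. The factor 2 is not optimal: the best efficiency that one kernel of this class can guarantee is 57.5%, to three figures.

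Section 2 states the results. Section 3 constructs nearly optimal kernels, and Section 4 compares them with kernels in use. Proofs are collected in Section 5.

## 2 Efficiency Bounds

The first condition is satisfied by the quantile designs of [10].

**Assumption 1** *There is a constant $L$ with $\max_i|I_i|\le L/n$ for all $n$.*

**Assumption 2** *$E\epsilon_i=0$, $E\epsilon_i^2=\sigma^2>0$, and $E\epsilon_i\epsilon_j=0$ for $i\ne j$.*

**Assumption 3** *The function $r$ is Lipschitz, has period 1, and is not a trigonometric polynomial.*

**Definition 1** A *taper* is a nonincreasing, left-continuous function $\lambda:(0,\infty)\to[0,1]$ whose *area* $A(\lambda)=\int_0^\infty\lambda^2$ is finite. It is extended evenly, with $\lambda(0)=1$, and its kernel is $K(x)=\int\lambda(s)e^{2\pi isx}ds$ in the $L_2$ sense. The taper is *flat-top* if $c(\lambda)=\sup\{s\ge0:\lambda(s)=1\}$ is positive. We write $\lambda_h(s)=\lambda(hs)$.

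The estimator (1) multiplies the $k$th Fourier coefficient of $Y$ by $\lambda_h(k)$. We take this as its definition when $K$ is not an integrable function with integral 1. For a taper $\mu$, let $\mathrm{IMSE}_n(\mu)$ be $E\int_0^1(\hat r-r)^2$ for the multipliers $\mu(k)$. After normalization, its leading term has the form

$$R(\mu,\theta)=\int(1-\mu)^2\,d\theta+A(\mu),$$

where $\theta$ is a nonzero finite measure on $(0,\infty)$ describing the signal-to-noise spectrum. Put $R^*(\theta)=\inf_\mu R(\mu,\theta)$, the infimum being over all tapers.

For a taper $\lambda$ of positive area, define

$$\phi_\lambda(w)=\inf_{s>0}\Big\{w(1-\lambda(s))^2+\frac{A(\lambda)}s\Big\},\qquad \rho(\lambda)=\sup_{w>0}\frac{1+w}{w}\,\phi_\lambda(w). \tag{2}$$

Write $A=A(\lambda)$ and $c=c(\lambda)$. We have $\phi_\lambda(w)\le\min(w,A/c)$. Also $\phi_\lambda(w)\to A/c$ as $w\to\infty$, because $1-\lambda$ is bounded away from zero beyond any point larger than $c$. Hence

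$$A/c\le\rho(\lambda)\le1+A/c. \tag{3}$$

**Theorem 1** *For every taper $\lambda$ of positive area,*

$$\sup_\theta\frac{\inf_hR(\lambda_h,\theta)}{R^*(\theta)}=\rho(\lambda).$$

The same constant governs the estimator (1), even if $r$ is held fixed and is extremely smooth.

**Theorem 2** *Under Assumptions 1–3, every taper $\lambda$ of positive area satisfies*

$$\limsup_{n\to\infty}\frac{\inf_h\mathrm{IMSE}_n(\lambda_h)}{\inf_\mu\mathrm{IMSE}_n(\mu)}\le\rho(\lambda). \tag{4}$$

*Given the designs and $\sigma^2$, there is one entire function $r$ satisfying Assumption 3 for which equality holds for all such $\lambda$.*

Together with (3), this characterizes flat-top kernels.

**Corollary 3** *Under Assumptions 1 and 2, the left side of (4) is finite for every $r$ satisfying Assumption 3 if and only if the taper $\lambda$ is flat-top.*

We now turn to $\rho^*=\inf_\lambda\rho(\lambda)$. Given $C>1$, put $\gamma=\sqrt C$. A *chain* with $k$ steps is a sequence

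$$1/\gamma=v_1>v_2>\dots>v_k>0=v_{k+1}=v_{k+2}=\cdots.$$

Set $a_0=0$ and, for $j\ge1$,

$$y_j=\frac1{1-v_j^2},\qquad a_j=1-\gamma v_jv_{j+1},\qquad S_j=y_jy_{j+1}.$$

The *staircase of the chain* is $\sup_j a_j\mathbf 1_{(0,S_j/C]}$. Its area is $F/C$, where

$$F=\sum_{j\ge1}(a_j^2-a_{j-1}^2)S_j. \tag{5}$$

**Theorem 4**

*(a) The constant $\rho^*$ is the infimum of those $C>1$ for which some chain has $F\le C$, and*
$$1.738\le\rho^*<1.740.$$

*(b) The value $\rho^*$ is attained by a flat-top staircase with infinitely many steps, which accumulate only at the edge of the flat top.*

*(c) It is attained by no finite staircase and by no continuous taper.*

One might hope to recover the remaining efficiency by choosing among several kernels. The next result shows how many are needed.

**Theorem 5** *Let $M(\delta)$ be the smallest size of a list $\mathcal L$ of tapers such that*
$$\min_{\lambda\in\mathcal L}\inf_hR(\lambda_h,\theta)\le(1+\delta)R^*(\theta)\quad\text{for all }\theta.$$
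*Then $\log M(\delta)\asymp\delta^{-1/2}\log(1/\delta)$ as $\delta\to0$.*

These results concern the best nonrandom bandwidth; for data-driven selection within an ordered family, see Kneip [9]. They make no assertion about kernels with nonmonotone transforms, such as the Epanechnikov kernel. We have no closed form for $\rho^*$, and we do not claim that the optimal taper is unique.

## 3 Examples of Flat-Top Staircase Kernels

For a finite staircase, $\phi_\lambda$ is the minimum of $w$ and one line for each step. Since $w/(1+w)$ is concave and increasing, the supremum in (2) need only be checked at the vertices of this polygon.

The best two-step staircase has $\rho=C_2=1.7548\ldots$, the real root of $C(C-1)^2=1$. It equals 1 up to $s=1$, then $1/C_2$ up to $s=C_2/(C_2-1)$, and then 0. This is shown at the end of the proof of Theorem 4.

Three steps are nearly optimal. Let

$$\lambda(s)=\begin{cases}1&|s|\le1\\ 7/8&1<|s|\le4/3\\ 1/2&4/3<|s|\le3\\ 0&|s|>3.\end{cases} \tag{6}$$

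Up to scale, its kernel is $(\sin3x+3\sin4x+4\sin9x)/(8\pi x)$. Here $A=107/64$, and the vertices are at $w=4A/9$, $16A/9$ and $16A$. The ratios there are $1+4A/9$, $7A/9+7/16$ and $A+1/16$. The first is largest, so $\rho=251/144$, within 0.3% of $\rho^*$.

The jumps can be removed at arbitrarily small cost. Given a finite flat-top staircase $\lambda$ and $\eta>0$, choose an infinitely differentiable taper with $\lambda(s)\le\tilde\lambda(s)\le\lambda(s/(1+\eta))$. Then (2) gives $\rho(\tilde\lambda)\le(1+\eta)\rho(\lambda)$, and the kernel of $\tilde\lambda$ decays faster than any power. By Theorem 4, $\rho^*$ is therefore also the infimum over the monotone members of the class in [10], and it is not attained in that class.

## 4 Numerical Comparisons

The entries of Table 1 follow from (2) and Theorem 4, without simulation.

| Taper | $\rho$ |
|---|---|
| Any taper without a flat top | $\infty$ |
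| The example simulated in [10] | $>9$ |
| Trapezoid [12], flat on half its support | $17/8$ |
| Sharp cutoff | $2$ |
| Best two-step staircase | $1.7548\ldots$ |
| Three-step staircase (6) | $1.7430\ldots$ |
| Optimal staircase | in $[1.738,1.740)$ |

Table 1: Worst-case ratio of the risk to that of the best taper.

The example of [10] has $c=0.05$ and $\lambda(1/2)>0.97$, so $A>0.47$ and (3) applies. This taper stays very close to 1 well beyond $c$, so such large ratios occur only at enormous signal-to-noise levels.

For the trapezoid, $A=2/3$. Taking $s=\infty,\ 2/3,\ 1/2$ gives $\phi_\lambda(w)\le\min(w,\ w/9+1,\ 4/3)$, so $\rho\le17/8$. Equality holds at $w=9/8$, since $\max_s s\{1-(1-\lambda(s))^2\}=16/27$. For the sharp cutoff, $\phi_\lambda(w)=\min(w,1)$.

## 5 Technical Proofs

The first lemma uses the standard device of rounding with a common random threshold.

**Lemma 6** *Let $\beta:[0,\infty)\to[0,1]$ be nonincreasing, right-continuous and eventually zero. Suppose that $C\ge1$ and*
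$$\inf_{T\ge0}\{w\beta(T)+T\}\le\frac{Cw}{1+w}\quad\text{for all }w>0.$$
*Then for every $\theta$ and every taper $\mu$ there is a nonincreasing function $Z\ge0$ on $(0,\infty)$ with*
$$\int\beta(Z)\,d\theta+\int_0^\infty Z\le C\,R(\mu,\theta).$$

PROOF: Let $\check\beta$ be the greatest convex minorant of $\beta$. An affine minorant with slope $-1/w$ has intercept at most $C/(1+w)$. For $0<t\le1$, its value at $Ct^2$ is therefore at most
$$C\Big(\frac1{1+w}-\frac{t^2}w\Big)\le C(1-t)^2.$$
All other affine minorants are nonpositive constants. Thus $\check\beta(Ct^2)\le C(1-t)^2$, and this also holds at $t=0$.

Since $\beta$ is lower semicontinuous, the contact set $\{\beta=\check\beta\}$ is closed and contains 0 and all large $T$. On the closure of each complementary interval $(T^-,T^+)$, the function $\check\beta$ is affine.

Take one uniform random variable $U$ on $(0,1)$. Put $Q(T)=T$ on the contact set. On a complementary interval, put $Q(T)=T^+$ if $U\le(T-T^-)/(T^+-T^-)$, and $Q(T)=T^-$ otherwise. Then $Q$ is nondecreasing, $EQ(T)=T$, and $E\beta(Q(T))=\check\beta(T)$.

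By Fubini's theorem, $Z(s)=Q(C\mu(s)^2)$ satisfies the required inequality in expectation. Hence some realization satisfies it. □

PROOF OF THEOREM 1: If $\theta$ is a mass $w$ at the point 1, then
$$R^*(\theta)=\min_t\{w(1-t)^2+t^2\}=\frac w{1+w},\qquad\inf_hR(\lambda_h,\theta)=\phi_\lambda(w).$$
So the supremum is at least $\rho(\lambda)$. In particular, $\rho(\lambda)\ge1$.

Conversely, suppose $C=\rho(\lambda)<\infty$. By (3), $\lambda$ is flat-top, so Lemma 6 applies to $\beta(T)=(1-\lambda(A/T))^2$, with $\beta(0)=1$. Given $\theta$ and $\mu$, take the resulting $Z$ and put $\tau=\int Z$.

If $\tau>0$, choose $h=A/\tau$, so that $A(\lambda_h)=\tau$. Monotonicity gives $sZ(s)\le\tau$, and therefore
$$(1-\lambda_h(s))^2=\beta(\tau/s)\le\beta(Z(s)).$$
It follows that $R(\lambda_h,\theta)\le C\,R(\mu,\theta)$. If $\tau=0$, then $Z=0$, and the same bound is obtained in the limit $h\to\infty$. □

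PROOF OF THEOREM 2: Let $r_k$ be the Fourier coefficients of $r$. Put $\tau_n=\sum|I_i|^2$, so that $1/n\le\tau_n\le L/n$. Let $\theta_n$ have mass $|r_k|^2/(\sigma^2\tau_n)$ at each integer $k\ge1$. Put $N=n^{3/4}$ and $\mu^N=\mu\mathbf 1_{(0,N]}$.

Since $\|EY-r\|_2=O(1/n)$, the integrated squared bias is $\sum_k(1-\mu(k))^2|r_k|^2+O(1/n)$, uniformly in $\mu$. Replacing $\mu$ by $\mu^N$ changes this sum by $O(N^{-2})$. The integrated variance is
$$\sigma^2\sum_k\mu(k)^2\sum_{j=1}^n\Big|\int_{I_j}e^{-2\pi iku}du\Big|^2.$$
The inner sum is at most $\tau_n$, and it is $(1-o(1))\tau_n$ uniformly for $|k|\le N$. Every taper satisfies $|\sum_k\mu(k)^2-2A(\mu)|\le1$. Hence, uniformly in $\mu$,

$$(1-o(1))R(\mu^N,\theta_n)-O(1)\le\frac{\mathrm{IMSE}_n(\mu)}{2\sigma^2\tau_n}\le R(\mu,\theta_n)+O(1). \tag{7}$$

If $r_k\ne0$, the mass $W$ of $\theta_n$ at $k$ tends to infinity, and $R^*(\theta_n)\ge kW/(k+W)\to k$. By Assumption 3, $R^*(\theta_n)\to\infty$. Now (4) follows from (7) and Theorem 1.

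For sharpness, let $k_j=j!$, and let $(w_j)$ list each positive rational infinitely often. Put
$$r(x)=2\sum_jb_j\cos(2\pi k_jx),\qquad b_j=(w_jk_j\sigma^2\tau_{n_j})^{1/2}.$$
Choose $n_j$ increasing so quickly that
$$b_j\le e^{-k_j^2},\qquad n_j^{3/4}/k_j\to\infty,\qquad\sum_{i>j}b_i^2\le\sigma^2\tau_{n_j}.$$
Then $r$ is entire. Fix a rational $w>0$, and let $n=n_j$ run through the indices with $w_j=w$.

Consider the taper equal to 1 up to $k_{j-1}$, to $w/(1+w)$ from there up to $k_j$, and to 0 afterwards. It has $R\le k_j\{w/(1+w)+o(1)\}$. On the other hand, with $s=hk_j$,
$$\frac{R(\lambda_h^N,\theta_n)}{k_j}\ge w(1-\lambda(s))^2+\int_0^{N/k_j}\lambda(su)^2du.$$
The integral is $(1-o(1))A/s$ uniformly for $s\ge A/w$. For smaller $s$ it is at least $(1-o(1))w$, by monotonicity. So the right side is at least $(1-o(1))\phi_\lambda(w)$ for all $h$.

By (7), the left side of (4) is at least $(1+1/w)\phi_\lambda(w)$. The concave function $\phi_\lambda$ is continuous, so rational $w$ suffice. □

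For Theorem 4 we use a geometric reformulation. Fix $C>1$ and put $\Gamma(w)=Cw/(1+w)$. To each $s\in(0,\infty]$ attach the line
$$\ell_s(w)=w(1-\lambda(s))^2+1/s,\qquad\ell_\infty(w)=w.$$
Call $\lambda$ *$C$-feasible* if $\min_s\ell_s(w)\le\Gamma(w)$ for every $w>0$. The minimum exists by lower semicontinuity. The line $\ell_\infty$ takes care of all $w\le C-1$. As in (3), feasibility implies $c(\lambda)\ge1/C$. We need three facts.

**(F1)** The value $\rho$ is unchanged by dilation, and a taper of area 1 is $C$-feasible exactly when $\rho(\lambda)\le C$. This is immediate from (2).

**(F2)** A $C$-feasible taper of area $A\le1$ has $\rho\le C$, and $\rho<C$ if $A<1$. Indeed, $\phi_\lambda(w)\le A\Gamma(w/A)$, so
$$(1+1/w)\phi_\lambda(w)\le\min\{1+w,\ CA(1+w)/(A+w)\}.$$

**(F3)** If $\rho(\lambda)<C$, there is a $C$-feasible finite staircase of area at most 1. To see this, normalize $\lambda$ to area 1. The line at $s=c(\lambda)$ lies below $\Gamma$ on some half-line $[W,\infty)$. At each point of $[C-1,W]$ some line lies strictly below $\Gamma$, so finitely many lines suffice. The corresponding points $s_i$, including $c(\lambda)$, give the staircase $\max_i\lambda(s_i)\mathbf 1_{(0,s_i]}\le\lambda$.

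Parametrize the graph of $\Gamma$ by $v=(1+w)^{-1/2}$. The chord through the points with parameters $u$ and $v$ is

$$w\mapsto Cu^2v^2w+C(1-u^2)(1-v^2), \tag{8}$$

where $v=0$ gives the horizontal line through the point with parameter $u$. The steps of a chain thus correspond to the sides of a polygon inscribed in $\Gamma$. By concavity, the staircase of a chain is $C$-feasible.

**Lemma 7** *Let $1.738\le C\le1.76$. In the definition of a chain, allow $1>v_1\ge1/\gamma>v_2$, keeping $a_0=0$. Write $p=v_2$, $q=v_3$ and $\xi=(1-q)/(1+q)$. Then*

$$F\ge a_1^2(S_1-S_2)+a_2^2y_3(y_2-1)+1+q^2. \tag{9}$$

*If $p>0$ and $F'$ belongs to the shorter chain $(1/\gamma,v_3,v_4,\dots)$, then*

$$F-F'\ge a_1^2(S_1-S_2)-\frac{\xi\,y_2(1-Cp^2)}{C-1}. \tag{10}$$

PROOF: Put $B_j=1-a_{j-1}^2$. For $3\le j\le k$,
$$(a_j^2-a_{j-1}^2)S_j=B_jy_j-B_{j+1}y_{j+1}-d_j,\qquad d_j=S_j(B_{j+1}v_j^2-B_jv_{j+1}^2).$$
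Let $t=v_{j+1}/v_j$. Since $B_j\ge1-(1-\gamma v_j^2)^2$, we have
$$d_j\le S_jv_j^4(1-t)\cdot2\gamma t,$$
whereas
$$v_j^4y_j-v_{j+1}^4y_{j+1}=S_jv_j^4(1-t)\cdot(1+t)\{1+t^2(1-v_j^2)\}.$$

Now $2\gamma\le2.66$ and $1-v_j^2\ge0.42$. Moreover $1-1.66t+0.42(t^2+t^3)>0$. This is clear for $t\le0.6$, and for $t\ge0.6$ it follows from $t^2+t^3\ge5t-3$. Hence $d_j\le v_j^4y_j-v_{j+1}^4y_{j+1}$. The terms of (5) with $j\ge3$ therefore sum to at least $(1-a_2^2-q^4)y_3$, which gives (9).

For (10), put $S'=y_3C/(C-1)$. Then
$$F-F'=a_1^2(S_1-S_2)+a_2^2(S_2-S_3)-(1-q)^2(S'-S_3).$$
Now use $a_2\ge1-q$ and $(1-q)^2(S'-S_2)=\xi y_2(1-Cp^2)/(C-1)$. □

**Lemma 8** *Let $1.738\le C\le1.76$, and suppose that some $C$-feasible staircase with at most $k$ steps has area at most 1. Then the least area among such staircases is attained by the staircase of a chain.*

PROOF: Along a minimizing sequence, pass to limits of the heights in $[0,1]$ and of the endpoints in $[1/C,\infty]$. If an endpoint tends to infinity, its height tends to zero, because the areas are bounded. The lines converge, so the limit is feasible. By Fatou's lemma it is a minimizer.

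Denote its heights and endpoints by
$$0=a_0<a_1<\dots<a_l=1,\qquad\infty=s_0>s_1>\dots>s_l,$$
and its lines by $\ell_0,\dots,\ell_l$. Each line forms a nondegenerate side of the polygon $\min_j\ell_j$, since otherwise its step could be removed. Let vertex $j$ be the intersection of $\ell_{j-1}$ and $\ell_j$, with abscissa $w_j$.

Feasibility means that every vertex lies on or below $\Gamma$. By (8), it suffices to show that all vertices lie on $\Gamma$. Vertex $l$ does, since otherwise $s_l$ could be decreased. Suppose that vertex $j<l$ lies strictly below $\Gamma$.

Small rotations of $\ell_j$ about vertex $j+1$ then preserve feasibility. Use $e=1-a_j$ as the parameter, and write $e_+=1-a_{j+1}$. Up to an additive constant, the area is $N(e)/D(e)$, where
$$N=(1-e)^2-a_{j-1}^2,\qquad D=\frac1{s_j-s_{j+1}}=D_0-\frac1{s_{j+1}},\qquad D_0=\frac1{w_{j+1}s_{j+1}^2(e^2-e_+^2)}.$$
At a local minimum,

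$$N'/N=D'/D,\qquad N''/N\ge D''/D. \tag{11}$$

Consequently
$$\frac1{1-e}=\frac{N''}{|N'|}\ge\frac{D''}{|D'|}=\frac{3e^2+e_+^2}{e(e^2-e_+^2)}\ge\frac3e,$$
so $a_j\le1/4$.

*Case $j\ge2$.* Rotate $\ell_{j-1}$ about vertex $j-1$ instead. Now put $e=1-a_{j-1}>3/4$ and $e_-=1-a_{j-2}$. Under this rotation $1/s_{j-1}=w_{j-1}(E^2-e^2)$, for a constant $E\ge e_-$. The variable part of the area is a positive multiple of
$$\frac{(e_--e)(2-e_--e)(e^2-G)}{(E-e)(E+e)},$$
with a constant $G<e^2$. The second derivative of its logarithm is at most
$$\Big[\frac1{(E-e)^2}-\frac1{(e_--e)^2}\Big]-\frac1{(2-e_--e)^2}+\frac1{(E+e)^2}+\frac1{4e^2}\le-4+\frac1{2e^2}<0.$$
This contradicts minimality. Thus vertices $2,\dots,l$ lie on $\Gamma$.

*Case $j=1$.* The line $\ell_1$ is then a chord with parameters $v_1\in(1/\gamma,1)$ and $p=v_2<1/\gamma$, so Lemma 7 applies.

Here $N=(1-e)^2$, and (11) gives $DD''\le\frac12(D')^2$. Since $D_0D''\ge\frac32(D')^2$, we obtain $S_2/S_1=D/D_0\le1/3$. Also $a_1^2=(1-\gamma pv_1)^2\ge(1-Cp^2)(1-v_1^2)$. Therefore
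$$a_1^2(S_1-S_2)\ge\tfrac23\,y_2(1-Cp^2).$$
Minimality and (10) now force $\xi\ge\frac23(C-1)$. Put $z=y_2-1$. Using $a_2^2y_3\ge\xi$ in (9), we get
$$F\ge\tfrac53+q^2+z\{\xi-\tfrac23(C-1)\}.$$

If $q\ge1/3$, this gives $F\ge16/9>C$. Otherwise $\xi\ge1-2q+1.5q^2$. Moreover $a_1\le1/4$ gives $p^2\ge9/(16C)$, so $z>0.46$. Then
$$F\ge\tfrac53+q^2+0.46(0.49-2q+1.5q^2)>\tfrac53+0.1>C.$$
In both cases the area $F/C$ exceeds 1, a contradiction. □

PROOF OF THEOREM 4:

*Upper bound.* Take $C=1.74$ and the chain $(1/\gamma,\frac12,\frac15,0,\dots)$. Then $a_1=1/2$, $a_2=1-\gamma/10$, and
$$F=\frac14\cdot\frac{116}{37}+\Big(a_2^2-\frac14\Big)\frac{25}{18}+(1-a_2^2)\frac{25}{24}=1.73988\ldots<C.$$
By (F2), $\rho^*<1.74$.

*Lower bound.* Take $C=1.738$. By (F3) and Lemma 8, it suffices to show that every chain has $F>C$.

For a chain, the right side of (10) equals
$$\frac{y_2y_3}{C-1}\big\{(1-p)^2(1-Cq^2)-(1-q)^2(1-Cp^2)\big\}.$$
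This is nonnegative if $q\ge1/C$, because $(1-Cx^2)/(1-x)^2$ decreases on $[1/C,1)$. After repeated shortening, we may therefore assume $q<1/C<0.58$.

Expanding (9) gives $(1-p^2)(1-q^2)(F-C)\ge H(p,q)$, where

$$H=P(p)(1-q^2)-2\gamma p^3q+(Cp^4+2p-p^2)q^2-(1-p^2)q^4,$$

$$P(p)=\frac{C(2-C)-2p+(C^2-C+1)p^2}{C-1}. \tag{12}$$

The second derivative in $p$ of $Cp^4q^2-2\gamma p^3q$ is $12\gamma pq(\gamma pq-1)\ge-3$. Taylor's formula at $p=1/2$ thus gives
$$H\ge H_0+H_1(p-\tfrac12)+H_2(p-\tfrac12)^2,$$
where, with coefficients displayed to six decimals,
$$\begin{aligned}H_0&=0.035253-0.329583q+0.823372q^2-0.75q^4,\\ H_1&=0.382986-1.977498q+1.486014q^2+q^4,\\ H_2&=1.593014-4.093014q^2+q^4.\end{aligned}$$

We verify that $H_2>0$ and $4H_0H_2>H_1^2$. With $x=q-0.22$, write
$$H_0=\alpha_0+\alpha_1x+f(q)x^2,\qquad H_1=\alpha_2-g(q)x.$$
Here $\alpha_0>0.00083$, $0<\alpha_1<0.00076$, $0<\alpha_2<0.0223$, and
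$$f=0.714472-0.33q-0.75q^2,\qquad g=1.639927-1.534414q-0.22q^2-q^3.$$
The functions $f$, $g$ and $H_2$ are positive and decreasing on $[0,0.58]$. Evaluation at the endpoints gives the following bounds, whose margins exceed the rounding errors.

| Range of $q$ | $f\ge$ | $g\le$ | $H_2\ge$ |
|---|---|---|---|
| $[0,0.22]$ | 0.60 | 1.64 | 1.39 |
| $[0.22,0.40]$ | 0.46 | 1.29 | 0.96 |
| $[0.40,0.50]$ | 0.36 | 0.93 | 0.63 |
| $[0.50,0.55]$ | 0.30 | 0.70 | 0.44 |
| $[0.55,0.58]$ | 0.27 | 0.57 | 0.32 |

In the first row,
$$4H_0H_2-H_1^2\ge0.0041-0.078|x|+0.64x^2>0.$$
In the other rows $x\ge0$, so $H_1^2\le\alpha_2^2+g^2x^2$, while $4\alpha_0H_2>\alpha_2^2$ and $4fH_2>g^2$. Hence $H>0$, and $\rho^*\ge1.738$.

The characterization in (a) now follows from (F2) in one direction, and from (F3) and Lemma 8 in the other.

*No finite staircase is optimal.* Otherwise (F1) and Lemma 8 would give a $k$-step chain with $C=\rho^*$ and $F\le C$. Replacing $v_{k+1}=0$ by a small $\eta>0$ changes $F$ by
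$$-2\gamma v_k(y_k-1)\eta+O(\eta^2)<0.$$
By (F2), the new staircase has $\rho<\rho^*$, which is impossible.

*No continuous taper is optimal.* Let $\lambda$ be optimal with area 1, and put $C=\rho^*$. Consider the lines $\ell_s$ that lie on or below $\Gamma$ at some $w>C-1$.

If all of them lie above $\Gamma$ at $C-1$, their slopes are at most $\Gamma'(C-1)=1/C$. Otherwise one of them lies on or below $\Gamma$ throughout an interval $[C-1,w']$ with $w'>C-1$. That line, and every line needed for $w\ge w'$, has slope at most $C/(1+w')<1$.

In either case $\lambda\mathbf 1_{\{\lambda\ge a\}}$ is still feasible for some $a>0$. If $\lambda$ were continuous, this truncation would reduce the area, and (F2) would contradict optimality. This proves (c).

*An infinite staircase is optimal.* Let $C\downarrow\rho^*$ along a sequence. For each $C$, take a minimizing chain supplied by (F3) and Lemma 8. Along a subsequence every coordinate converges, say to $v_j^*$. We claim that $v_\infty=\lim_jv_j^*$ is zero.

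Write $\alpha(u,v)=(1-\gamma uv)^2$ and $S(u,v)=\{(1-u^2)(1-v^2)\}^{-1}$. For $j\ge3$, let $(u,v,z)=(v_{j-1},v_j,v_{j+1})$ be positive entries of a chain. Deleting $v_j$ reduces $F$ by
$$\begin{aligned}&[\alpha(u,v)-a_{j-2}^2]\,[S(u,v)-S(u,z)]+[\alpha(v,z)-\alpha(u,z)]\,[S(v,z)-S_{j+1}]\\&\qquad-[\alpha(u,z)-\alpha(u,v)]\,[S(u,z)-S(v,z)].\end{aligned}$$
We bound this from below by replacing $a_{j-2}^2$ with $\alpha(u,u)$ and $S_{j+1}$ with $S(z,z)$.

Suppose $v_\infty>0$. As $u,v,z\to v_\infty$ and $C\to\rho^*$, the mean value theorem shows that each of the three products is then $(\kappa+o(1))(u-v)(v-z)$. The constant is the same in all three, namely $\kappa=|\partial_1\alpha\,\partial_1S|(v_\infty,v_\infty)>0$. For a large fixed $j$, and far enough along the subsequence, deletion therefore reduces $F$. This contradicts minimality and proves the claim.

By (8), the staircase of $(v_j^*)$ is $\rho^*$-feasible. By Fatou's lemma applied to (5), its area is at most 1, so it is optimal. It has infinitely many steps by (c). Its heights tend to 1 and its endpoints to $1/\rho^*$. This proves (b).

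Finally, for chains with at most two steps, $F-C=P(p)/(1-p^2)$. The quadratic (12) has a real root exactly when $C(C-1)^2\ge1$. At equality the root is $p=1-1/C$. With Lemma 8, this proves the two-step assertion of Section 3. □

PROOF OF THEOREM 5: We use the identity

$$w(1-a)^2+a^2=t+\frac{(a-t)^2}{1-t},\qquad t=\frac w{1+w}. \tag{13}$$

*Upper bound.* Consider the levels $\sin^2(i\pi/(2m))$, $0\le i\le m$. Write $t=\sin^2x$, and let $x'$ be the grid angle nearest to $x$. Then $|x-x'|\le\min(x,\pi/2-x)\le\sin2x$, so
$$|\sin^2x'-t|=|\sin(x-x')\sin(x+x')|\le\frac\pi{4m}\cdot2\sin2x=\frac\pi m\sqrt{t(1-t)}.$$

Let $a(T)$ be the largest level not exceeding $\sqrt T$. By (13), Lemma 6 applies to $\beta(T)=(1-a(T))^2$ with $C=1+\pi^2/m^2$. Given $\mu$ and $\theta$, the left-continuous version $\nu$ of $a(Z)$ is a staircase on these levels with $R(\nu,\theta)\le C\,R(\mu,\theta)$.

If $\nu=0$, its risk is approached by any taper as $h\to\infty$. Otherwise, dilate $\nu$ to area 1. Its positive levels are at least $m^{-2}$, so its support lies in $(0,m^4]$. Round its $m$ endpoints up to positive multiples of $m^{-2}$. This does not decrease the taper, and it increases the area by at most $m^{-2}$.

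Undoing the dilation, we see that a list of at most $m^{6m}$ tapers attains the ratio $(1+\pi^2/m^2)(1+m^{-2})$. Now take $m$ of order $\delta^{-1/2}$.

*Lower bound.* Let $m=\lfloor(2^{11}\delta)^{-1/2}\rfloor$ be large. Put $t_0=0$, and for $1\le i\le m$ let the $t_i$ be independent and uniform on $[i/m,(i+\frac12)/m]$. Write $\Delta_i=t_i-t_{i-1}\ge1/(2m)$ and $a_i=\frac34-\frac i{2m}$. Let $\theta$ have mass $\Delta_ia_i/(1-a_i)$ at $t_i$.

By (13), $R^*(\theta)=\sum\Delta_ia_i\le1$, and every taper $\nu$ satisfies

$$R(\nu,\theta)-R^*(\theta)\ge\sum_i\Delta_i(\nu(t_i)-a_i)^2+\sum_i\int_{t_{i-1}}^{t_i}\{\nu(s)^2-\nu(t_i)^2\}\,ds. \tag{14}$$

If $\mathcal L$ attains the ratio $1+\delta$, then for every realization some $\nu=\lambda_h$ with $\lambda\in\mathcal L$ makes the left side at most $2\delta$. By the first sum, at most $m/8$ indices have $|\nu(t_i)-a_i|>1/(8m)$.

Suppose that $i<m$ and that neither $i$ nor $i+1$ is such an index. Then
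$$u_i=\sup\{s:\nu(s)\ge a_i-1/(4m)\}$$
lies in $[t_i,t_{i+1}]$, and the interval $(t_i,u_i)$ contributes at least $(u_i-t_i)/(32m)$ to the second sum in (14). So at most $m/32$ of these indices have $u_i-t_i>m^{-2}$. Consequently $|u_i-t_i|\le m^{-2}$ on a set $J$ of at least $m/2$ indices.

Let $j=\max J$. For $i\in J$, the ratio $\kappa_i=u_i/u_j\le1$ depends on $\lambda$ but not on $h$, and $|t_i-\kappa_it_j|\le2m^{-2}$. For fixed $\lambda$ and $J$, conditioning on $t_j$ shows that these inequalities hold together with probability at most $(8/m)^{m/2-1}$. A union bound gives
$$1\le|\mathcal L|\,2^m(8/m)^{m/2-1}.$$
Hence $\log|\mathcal L|\ge(\frac12-o(1))\,m\log m$. □
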